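# A Sharp Lower Bound for Deterministic Tensor Completion with Low Rank and Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted HOSVD of Chao, Huang and Needell completes a tensor with entries in $[-1,1]$ and Tucker rank at most $r$ from noiseless samples, with weighted mean squared error $O(r^2\rho^2)$. Here $\rho$ is a spectral discrepancy of the unfolded sampling pattern. We determine how far this bound can be improved when the tensor also has normalized total variation at most $V$. For order $n\ge2$, $V\ge1$ and $\rho\le1/2$, the noiseless minimax error on the worst pattern of discrepancy at most $\rho$ is
$$\min\Big\{1,\ r^2\rho^2,\ \big(r^{2n-2}\rho^{4n-2}V^n\big)^{1/(3n-2)},\ \rho\sqrt V\Big\},$$
up to factors depending only on $n$. The lower bound comes from explicit patterns, and it shows that the rank factor in the weighted HOSVD bound is necessary for every algorithm. A convex program that uses both assumptions attains the rate. In an intermediate range of ranks, weighted HOSVD, nuclear norm minimization and exact total variation minimization each miss it by a power of $\rho$.

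## I. Introduction

Images and videos are naturally stored as tensors, and in practice many of their entries are missing. Two assumptions are commonly used to fill the gaps. Low rank relates entries that are far apart, while small total variation (TV) relates neighboring entries. When the missing positions are not random, a guarantee must also depend on some measure of the quality of the sampling pattern.

Chao, Huang and Needell [1] measure this quality by the spectral distance between the unfoldings of the pattern and those of a rank-one weight. They bound the error of a weighted HOSVD by the rank times this distance, plus a noise term, and use the output to initialize TV minimization. Their analysis leaves open whether the rank factor is needed and how much the TV assumption adds.

In this paper we settle both points in the worst case, up to constants depending on the order. For small ranks the bound of [1] is optimal and TV adds nothing. For large ranks the rank adds nothing. In between, the two assumptions together are polynomially stronger than either one, with exponents that depend on the order.

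## II. Tensor Completion Problem

### A. Preliminaries and Notations

A tensor of order $n\ge2$ is a real function of $x\in[d_1]\times\cdots\times[d_n]$. We write $x_{-k}$ for $x$ without its $k$-th coordinate. Products, quotients and powers of tensors are entrywise. The all-ones tensor is $\mathbf 1$, and $\mathcal X_\Omega=\mathbf 1_\Omega\mathcal X$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $n$.

**Definition 1 (Tucker rank).** The unfolding $\mathcal X_{(k)}$ is the matrix with row index $x_k$ and column index $x_{-k}$. Its columns are the mode-$k$ fibers. A tensor has Tucker rank at most $r$ if every unfolding has rank at most $r$.

**Definition 2 (Weighted norms).** A weight is a rank-one tensor $\mathcal W$ with positive entries. Let $|\mathcal W|$ be the sum of its entries. Then $P=\mathcal W/|\mathcal W|$ is a product distribution, with marginals $P_k$, and $\mathbb E$ denotes the average over $x\sim P$. Put
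$$\langle\mathcal X,\mathcal X'\rangle=\mathbb E[\mathcal X\mathcal X'],\qquad \|\mathcal X\|^2=\mathbb E\mathcal X^2,\qquad \|\mathcal X\|_\Omega^2=\frac1{|\mathcal W|}\sum_{x\in\Omega}\mathcal X(x)^2 .$$
The mode-$k$ singular values of $\mathcal X$ are those of $(P^{1/2}\mathcal X)_{(k)}$, a matrix with the same rank as $\mathcal X_{(k)}$. Their maximum is $\|\mathcal X\|_{\mathrm{op},k}$ and their sum is $\|\mathcal X\|_{*,k}$.

As for ordinary matrices, $|\langle\mathcal X,\mathcal X'\rangle|\le\|\mathcal X\|_{\mathrm{op},k}\|\mathcal X'\|_{*,k}$, and
$$\|\mathcal X\|_{*,k}=\min\Big\{\big(\mathbb E|u|^2\,\mathbb E|v|^2\big)^{1/2}:\ \mathcal X(x)=u(x_k)\cdot v(x_{-k})\Big\},\tag{1}$$
where $u$ and $v$ are vector valued.

**Definition 3 (Variation).** Let
$$\mathrm{TV}_k(\mathcal X)=\mathbb E\sum_{i=1}^{d_k-1}\big|\mathcal X(i+1,x_{-k})-\mathcal X(i,x_{-k})\big| .$$
The class $K(r,V)$ consists of the tensors with entries in $[-1,1]$, Tucker rank at most $r$, and $\mathrm{TV}_k\le V$ for every $k$.

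Let $\|\mathcal X\|_{TV}=\sum_x|\nabla\mathcal X(x)|_2$ be the usual total variation with forward differences. For a constant weight on $[d]^n$, the number $d^{1-n}\|\mathcal X\|_{TV}$ lies between $\max_k\mathrm{TV}_k(\mathcal X)$ and $\sum_k\mathrm{TV}_k(\mathcal X)$. For example, the indicator of $\{x_1\le d/2\}$ belongs to $K(1,1)$.

**Definition 4 (Discrepancy).** The discrepancy of a pattern $\Omega$ with respect to $\mathcal W$ is
$$\operatorname{disc}(\Omega,\mathcal W)=\max_k\Big\|\frac{\mathbf 1_\Omega}{\mathcal W}-\mathbf 1\Big\|_{\mathrm{op},k}=\max_k\frac{\|(\mathcal W^{-1/2}\mathbf 1_\Omega-\mathcal W^{1/2})_{(k)}\|_2}{\|\mathcal W^{1/2}\|_F}.$$

We also use the following tail bound [17, Theorems 1.5 and 1.6]. Let an $m_1\times m_2$ matrix $M$ have independent centered entries whose variances sum to at most $v$ in each row and column. If the entries are bounded by $B$ in absolute value, then
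$$\Pr(\|M\|_2\ge t)\le(m_1+m_2)\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).\tag{2}$$
For Gaussian entries, (2) holds with $B=0$.

### B. Problem Statement

We observe $\mathcal Y=\mathcal T+\mathcal Z$ on a fixed set $\Omega$, where $\mathcal Z$ has independent $\mathcal N(0,\sigma^2)$ entries. The method of [1] takes $\mathcal W$ to be the best positive rank-one approximation of $\mathbf 1_\Omega$ in Frobenius norm. It computes the *weighted HOSVD*
$$\widehat{\mathcal T}_{\rm H}=\mathcal W^{-1/2}\Big((\mathcal W^{-1/2}\mathcal Y_\Omega)\times_1U_1U_1^T\times_2\cdots\times_nU_nU_n^T\Big),\tag{3}$$
where $\times_k$ multiplies every mode-$k$ fiber by a matrix, and $U_k$ holds the $r_k$ leading left singular vectors of $(\mathcal W^{-1/2}\mathcal Y_\Omega)_{(k)}$. This tensor is then the starting point for solving
$$\min_{\mathcal X}\ \|\mathcal X\|_{TV}\quad\text{s.t.}\quad\mathcal X_\Omega=\mathcal Y_\Omega.\tag{4}$$

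Suppose that $\operatorname{disc}(\Omega,\mathcal W)\le\rho$, that $\|\mathcal T\|_\infty\le1$, and that $r_k=\operatorname{rank}\mathcal T_{(k)}\le r$. Theorem 2 of [1] gives, with high probability,
$$\|\widehat{\mathcal T}_{\rm H}-\mathcal T\|^2\lesssim r^2\rho^2+r\max_k\zeta_k^2,\qquad \zeta_k=2\sigma\mu_k\sqrt{\frac{\log L_k}{|\mathcal W|}}.\tag{5}$$
Here $L_k=d_k+\prod_{j\ne k}d_j$, and $\mu_k^2$ is the largest row or column sum of $(\mathbf 1_\Omega/\mathcal W)_{(k)}$. The first term of (5) remains when there is no noise, and it is our subject.

**Question 1.** For $\mathcal T\in K(r,V)$, what is the smallest function of $r$, $V$ and $\rho$ that can replace $r^2\rho^2$ in (5), if any algorithm is allowed?

**Question 2.** Is this error attained by (3), by (4), or by some other tractable method?

## III. Related Work

Spectral conditions for deterministic matrix completion were developed by Heiman, Schechtman and Shraibman [4] and by Lee and Shraibman [5]. We borrow from them the idea of applying a mixing inequality to the entrywise square of the error. The exact recovery results in [6], [7] use Ramanujan graphs of degree at least of order $r^2$, together with additional incoherence conditions. For tensors, [8] proves upper bounds in terms of a different parameter, the spectral gap of a hypergraph.

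The closest works are that of Foucart et al. [3], which introduced rank-one weights and proved (5) for matrices, and the tensor extension [2]. Both contain lower bounds, but these are driven by the noise and vanish at $\sigma=0$. They do not determine the term $r^2\rho^2$, and [3] notes that its bounds differ by factors of $r$.

A standard convex method for low Tucker rank [9] is
$$\min_{\mathcal X}\ \sum_{k=1}^n\alpha_k\|\mathcal X_{(k)}\|_*\quad\text{s.t.}\quad\mathcal X_\Omega=\mathcal Y_\Omega.\tag{6}$$
For TV minimization, Cai, Choi and Wei [10] prove error bounds under random sampling. Models that combine (4) and (6) are widely used, for example in [11]. Guarantees for regularizers that merge the two assumptions are given in [12] for random sampling and in [13] for exponential-family observations. For exact recovery from Gaussian measurements, a combination of norms is often no better than the best single norm [14], [15]. We know of no earlier minimax result for the two assumptions together under a deterministic spectral condition.

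## IV. Nuclear Norm Minimization with TV Constraints

To show that our lower bound is sharp, we use a weighted version of the mixed model. Given $V$ and $\zeta>0$, let $\widehat{\mathcal T}$ be any solution of
$$\begin{aligned}\min_{\mathcal X}\quad&\|\mathcal X-\mathcal Y\|_\Omega^2+4\zeta\sum_{k=1}^n\|\mathcal X\|_{*,k}\\ \text{s.t.}\quad&\|\mathcal X\|_\infty\le1,\qquad \mathrm{TV}_k(\mathcal X)\le V\quad(k\in[n]).\end{aligned}\tag{7}$$
This is a convex program of size polynomial in the number of entries. Programs of this type are not new, and our contribution here is the analysis.

## V. Main Results

Throughout, $r\ge1$ is an integer, $1\le V<\infty$ and $0<\rho\le1/2$. Define
$$\Phi(r,V,\rho)=\min\Big\{1,\ r^2\rho^2,\ \big(r^{2n-2}\rho^{4n-2}V^n\big)^{1/(3n-2)},\ \rho\sqrt V\Big\}.$$
Each of the four terms is at least $\rho^2$.

Call $\Omega\subseteq[d]^n$ *$\rho$-balanced* if it contains exactly half of every fiber and $\operatorname{disc}(\Omega,\frac12\mathbf 1)\le\rho$. The leading singular value of each unfolding of $\mathbf 1_\Omega$ is then simple, with constant singular vectors. Hence $\frac12\mathbf 1$ is exactly the weight chosen in [1], and $\|\cdot\|^2$ is the ordinary mean square.

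**Theorem 1 (Lower bound for all algorithms).** *Let $d\ge2^{14}\rho^{-3}$ be a power of two. There are an explicit $\rho$-balanced pattern $\Omega\subseteq[d]^n$ and tensors $\mathcal T,\mathcal T'\in K(r,V)$ such that*
$$\mathcal T_\Omega=\mathcal T'_\Omega,\qquad\|\mathcal T-\mathcal T'\|^2\gtrsim\Phi(r,V,\rho).\tag{8}$$
*Consequently, for every $\sigma\ge0$, every estimator has expected squared error $\gtrsim\Phi(r,V,\rho)$ on one of the two tensors.*

*Moreover, whenever $40n\log d/(\rho^2d)\le p\le1/2$, the same conclusions hold for some pattern with $\operatorname{disc}(\Omega,p\mathbf 1)\le\rho$.*

The second part covers all feasible densities below $1/2$, up to a logarithm. Indeed, suppose that $\operatorname{disc}(\Omega,p\mathbf 1)\le\rho$ with $p\le1/2$. Then $|\Omega|/(pd^n)\in[1-\rho,1+\rho]$, and $1/(8p)\le\|\mathbf 1_\Omega/p-\mathbf 1\|^2\le d\rho^2$.

The matching upper bound holds for all dimensions, weights and patterns.

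**Theorem 2 (Upper bound).** *Let $\operatorname{disc}(\Omega,\mathcal W)\le\rho$ and $\mathcal T\in K(r,V)$. If $\zeta>0$ and $\zeta\ge\min_k\|\mathcal Z_\Omega/\mathcal W\|_{\mathrm{op},k}$, then every solution of (7) satisfies*
$$\|\widehat{\mathcal T}-\mathcal T\|^2\lesssim\Phi(r,V,\rho)+r\zeta^2 .$$

For $\sigma>0$, the choice $\zeta=\zeta_k$ is valid with probability at least $1-1/L_k$, by (2). The noise term is then no larger in order than that of (5). For $\sigma=0$, any $0<\zeta\le\rho/\sqrt r$ gives error $\lesssim\Phi$. Thus $\Phi$ answers Question 1, with no logarithmic gap. For $V=1$ it reads
$$\Phi=\begin{cases}r^2\rho^2,& r\le\rho^{-\frac{n-1}{2n-1}},\\[2pt] r^{\frac{2n-2}{3n-2}}\rho^{\frac{4n-2}{3n-2}},&\rho^{-\frac{n-1}{2n-1}}\le r\le\rho^{-\frac n{2n-2}},\\[2pt] \rho,& r\ge\rho^{-\frac n{2n-2}}.\end{cases}$$

Theorem 2 gives a tractable method for Question 2. The next theorem shows that (3), (4) and (6) do not attain $\Phi$ in general.

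**Theorem 3 (Methods that use one assumption).** *Let $\sigma=0$, and let $d\ge2^{14}\rho^{-3}$ be a power of two.*

*(a) If $r\ge4$, there are a $\rho$-balanced $\Omega$ and a tensor $\mathcal T\in K(r,V)$ on which the weighted HOSVD, for every choice of $r_1,\dots,r_n$, has squared error*
$$\gtrsim\Gamma:=\min\{1,\ r^2\rho^2,\ \rho\sqrt V\}.$$
*The same holds for every solution of (6), for any nonzero $\alpha\ge0$, with or without the constraint $\|\mathcal X\|_\infty\le1$.*

*(b) There are a $\rho$-balanced $\Omega$ and a tensor $\mathcal T\in K(r,V)$ on which every solution of (4) has squared error*
$$\gtrsim\Psi:=\min\big\{1,\ (r^{n-1}\rho^{2n}V^n)^{1/(2n-1)},\ \rho\sqrt V\big\}.$$

For $n=3$, $V=1$ and small $\rho$, the worst-case noiseless squared errors are as follows.

| Method | $r=1$ | $r=\lceil\rho^{-1/2}\rceil$ |
|---|---|---|
| Best possible, attained by (7) | $\asymp\rho^2$ | $\asymp\rho^{8/7}$ |
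| Weighted HOSVD (3) | $\asymp\rho^2$ | $\asymp\rho$ |
| TV minimization (4) | $\gtrsim\rho^{6/5}$ | $\gtrsim\rho$ |

In particular, solving (4) exactly can make the weighted HOSVD initialization polynomially worse.

## VI. Proofs and Discussion

### A. Proof of Theorem 1

All weights in this subsection are constant. A tensor on $[m]^n$ is said to have side $m$. The Kronecker product $\mathcal X\otimes\mathcal X'$ replaces each entry $\mathcal X(x)$ by the block $\mathcal X(x)\mathcal X'$. Its mode-$k$ singular values are the products of those of the factors. Its fibers sum to zero if those of either factor do.

**Lemma 1.** *For $s=4^j$, $j\ge0$, there is a $\pm1$ tensor $\mathcal H_s$ of side $2s$ whose fibers all sum to zero. In every mode it has exactly $s$ nonzero singular values, all equal to $s^{-1/2}$.*

*Proof.* On $G=\mathbb F_2^j\times\mathbb F_2^j\times\mathbb F_2$, take the Hadamard-type function
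$$h(y,z,w)=(-1)^{y\cdot z+w}=2^{-j}\sum_{y',z'\in\mathbb F_2^j}(-1)^{y'\cdot z'}(-1)^{y'\cdot y+z'\cdot z+w}.$$
Put $\mathcal H_s(x)=h(x_1+\dots+x_n)$ for $x\in G^n$. Then $\mathcal H_s(x)=\sum_\chi\pm s^{-1/2}\chi(x_1)\cdots\chi(x_n)$, where $\chi$ runs over $s$ distinct nontrivial characters. These are orthonormal and have mean zero, which gives both claims. ∎

Let $\tau\le1$ be a power of two, and let $g\ge1$ be an integer with $g\tau\le1$. Suppose that the side $m$ of $\mathcal X$ divides $\tau d$. Enlarge $\mathcal X$ to side $\tau d$ by repeating entries, place $g$ copies along the main diagonal of $[d]^n$, and fill the rest with zeros. Call the result $\mathsf D(\mathcal X)$.

The copies occupy disjoint rows and disjoint columns of every unfolding. So the singular values of $\mathsf D(\mathcal X)$ are those of $\mathcal X$, multiplied by $\tau^{n/2}$ and repeated $g$ times. A fraction $g\tau^{n-1}$ of the fibers meet a copy, and each meets only one. Therefore
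$$\|\mathsf D(\mathcal X)\|^2=g\tau^n\|\mathcal X\|^2,\qquad \mathrm{TV}_k(\mathsf D(\mathcal X))\le2mg\tau^{n-1}\|\mathcal X\|_\infty.\tag{9}$$

**Lemma 2.** *Let $\tau\ge\rho/64$, and let $d\ge2^{11}\rho^{-3}$ be a power of two. Let $\mathcal E_0$ be a $\pm1$ tensor with zero fiber sums, whose side is a power of two at most $16\rho^{-2}$. Suppose that $\tau^{n/2}\|\mathcal E_0\|_{\mathrm{op},k}\le\rho/2$ for all $k$. Then some $\rho$-balanced pattern coincides with $\{\mathsf D(\mathcal E_0)=1\}$ inside the diagonal blocks.*

*Proof.* Let $t$ be the smallest power of four with $t\ge4\rho^{-2}$. The number $\tau d\ge32\rho^{-2}$ is a power of two, so it is divisible by $2t$ and by the side of $\mathcal E_0$. Let $\mathcal M$ be the $0/1$ tensor of side $d/(2t)$ that marks the cubes of side $2t$ lying outside the diagonal blocks. Put
$$\mathcal E=\mathsf D(\mathcal E_0)+\mathcal M\otimes\mathcal H_t .$$
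This is a $\pm1$ tensor with zero fiber sums, and $\|\mathcal E\|_{\mathrm{op},k}\le\rho/2+t^{-1/2}\le\rho$. Take $\Omega=\{\mathcal E=1\}$, so that $2\cdot\mathbf 1_\Omega-\mathbf 1=\mathcal E$. ∎

**Lemma 3.** *Let $\rho^2\le\eta\le\min\{1,\rho\sqrt V\}$, and put*
$$g_0=\max\big\{1,\ (\eta^{2n-1}\rho^{-2n}V^{-n})^{1/(n-1)}\big\}.$$
*There are an integer $1\le g\le g_0$, a power of four $1\le s\le1/\rho$, and a power of two $\tau\ge\rho/64$ such that*
$$g\tau\le1,\quad\tau^{n/2}\le \frac{s\rho}2,\quad32s^2g\tau^{n-1}\le V,\quad gs\le\frac{\sqrt{g_0\eta}}\rho,\quad g\tau^n\ge\frac{\eta}{2\cdot64^n}.$$

*Proof.* Put $\tau_0=(\eta/g_0)^{1/n}$ and $s_0=\tau_0^{n/2}/\rho$. First,
$$(g_0\tau_0)^n=g_0^{n-1}\eta=\max\{\eta,\ (\eta^2/(\rho^2V))^n\}\le1 .$$
Next, $\eta^n\le\eta^2\le\rho^2V^n$, which gives $\eta^{2n-1}\rho^{-2n}V^{-n}\le(\eta/\rho^2)^{n-1}$. Hence $g_0\le\eta/\rho^2$, so that $1\le s_0\le1/\rho$ and $\tau_0\ge\rho^{2/n}\ge\rho$. Finally,
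$$(s_0^2g_0\tau_0^{n-1})^n=\eta^{2n-1}\rho^{-2n}g_0^{1-n}\le V^n,\qquad g_0s_0=\sqrt{g_0\eta}/\rho .$$
Take $g=\lfloor g_0\rfloor$, the power of four $s\in(s_0/4,s_0]$, and the power of two $\tau\in(\tau_0/64,\tau_0/32]$. All the inequalities follow. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $\eta=\Phi$. The second and third terms of $\Phi$ give
$$(g_0\eta)^{n-1}=\max\{\eta^{n-1},\ \eta^{3n-2}\rho^{-2n}V^{-n}\}\le(r\rho)^{2n-2},$$
so $gs\le r$. With $\mathbf 1$ of side $2s$, set
$$\mathcal T=\mathsf D(\mathcal H_s\otimes\mathbf 1),\qquad\mathcal T'=\mathsf D(\mathbf 1\otimes\mathcal H_s),\qquad\mathcal E_0=\mathcal H_s\otimes\mathcal H_s .$$
Both $\mathcal T$ and $\mathcal T'$ have rank $gs$ in each mode. By (9), their variations are at most $8s^2g\tau^{n-1}\le V$.

Since $\|\mathcal E_0\|_{\mathrm{op},k}=1/s$, Lemma 2 gives a $\rho$-balanced $\Omega$. Outside the blocks both tensors vanish. Inside the blocks they take values $\pm1$ and $\mathcal T\mathcal T'=\mathsf D(\mathcal E_0)$, so they agree on $\Omega$ and are opposite on the other half of each block. Thus $\|\mathcal T-\mathcal T'\|^2=2g\tau^n\gtrsim\Phi$, which is (8).

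The observations have the same law under $\mathcal T$ and $\mathcal T'$. Every $\mathcal X$ satisfies $\|\mathcal X-\mathcal T\|^2+\|\mathcal X-\mathcal T'\|^2\ge\frac12\|\mathcal T-\mathcal T'\|^2$, so the claim about estimators follows.

For the last part, run the construction with $\rho/2$, which reduces $\Phi$ by a factor of at most $4$. Form $\Omega'$ by keeping each element of $\Omega$ independently with probability $2p$. The entries of $\Delta=\mathbf 1_{\Omega'}/p-2\cdot\mathbf 1_\Omega$ are centered, are bounded by $1/p$, and have variance at most $2/p$. Apply (2) with $v=2d^{n-1}/p$ and $t=\rho d^{n/2}/2$ to get
$$\Pr\Big(\max_k\|\Delta\|_{\mathrm{op},k}\ge\rho/2\Big)\le2nd^{n-1}e^{-\rho^2pd/20}<1 .$$
So some $\Omega'\subseteq\Omega$ has $\operatorname{disc}(\Omega',p\mathbf 1)\le\rho$, and the two tensors still agree on it. ∎

### B. Proof of Theorem 2

Fix $\varepsilon=1/(10n)$ and $R\ge1$. Let $\mathcal N\ne0$ satisfy, for all $k$,
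$$\|\mathcal N\|_\infty\le1,\quad\mathrm{TV}_k(\mathcal N)\le V,\quad\|\mathcal N\|_{*,k}\le\sqrt R\,\|\mathcal N\|,\quad\|\mathcal N\|_\Omega^2\le\varepsilon\|\mathcal N\|^2.\tag{10}$$
Write $\eta=\|\mathcal N\|^2$. We will show that $\eta\lesssim\Phi(R,V,\rho)$. The nuclear norm bounds force a fixed share of the energy onto a small set of slices, and the variation bound limits how much energy these slices can hold.

By Definition 4, every tensor $\mathcal F$ with $0\le\mathcal F\le\mathcal N^2$ satisfies the mixing inequality
$$\mathbb E\mathcal F=\frac1{|\mathcal W|}\sum_{x\in\Omega}\mathcal F(x)-\Big\langle\frac{\mathbf 1_\Omega}{\mathcal W}-\mathbf 1,\mathcal F\Big\rangle\le\varepsilon\eta+\rho\|\mathcal F\|_{*,k}.\tag{11}$$

Let $\Pi$ be the probability distribution with density $\pi=\mathcal N^2/\eta\le1/\eta$ with respect to $P$. Introduce its marginal densities and a threshold:
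$$a_k=\mathbb E[\pi\mid x_k],\qquad b_k=\mathbb E[\pi\mid x_{-k}],\qquad\theta=\Big(\frac{\varepsilon^3}{8R\rho}\Big)^2 .$$

**Lemma 4.** *For every $k$, $\Pi(a_kb_k\le\theta)\le4\varepsilon$.*

*Proof.* By (1), we can write $\mathcal N(x)=u(x_k)\cdot v(x_{-k})$ with $\mathbb E|u|^2=\mathbb E|v|^2=\nu\le\sqrt{R\eta}$. Call a row $x_k$ good if $a_k>0$ and $|u|^2\le\nu a_k/\varepsilon$. The other rows have $\Pi$-measure at most $\varepsilon\,\mathbb E|u|^2/\nu=\varepsilon$. Define good columns in the same way, using $v$ and $b_k$.

For $i,j\in\mathbb Z$, let $I_i$ be the set of good rows with $4^i\le a_k<4^{i+1}$, and let $J_j$ be the set of good columns with $4^j\le b_k<4^{j+1}$. Let $\alpha_i$ and $\beta_j$ be their $\Pi$-measures. Then
$$\mathbb E[|u|^4\mathbf 1_{I_i}]\le(\nu/\varepsilon)^24^{i+1}\alpha_i,\qquad \mathbb E[|v|^4\mathbf 1_{J_j}]\le(\nu/\varepsilon)^24^{j+1}\beta_j .$$
Since $\mathcal N^2=(u\otimes u)\cdot(v\otimes v)$, formula (1) gives
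$$\|\mathcal N^2\mathbf 1_{I_i\times J_j}\|_{*,k}\le4(\nu/\varepsilon)^2\,2^{i+j}\sqrt{\alpha_i\beta_j}.$$
Let $\mathcal F$ be the sum of these tensors over all pairs with $2^{i+j}\le\sqrt\theta$. For each $\ell$, the Cauchy–Schwarz inequality gives $\sum_{i+j=\ell}\sqrt{\alpha_i\beta_j}\le1$. Summing the geometric series in $\ell$, we obtain
$$\|\mathcal F\|_{*,k}\le8R\eta\sqrt\theta/\varepsilon^2=\varepsilon\eta/\rho .$$
By (11), the support of $\mathcal F$ has $\Pi$-measure $\mathbb E\mathcal F/\eta\le2\varepsilon$. It contains every point with $\pi>0$ and $a_kb_k\le\theta$ whose row and column are good. ∎

The next step combines the modes. It is a pointwise form of the standard entropy inequality $\sum_kH(X_k)-H(X)\le\sum_{k\ge2}I(X_k;X_{-k})$.

**Lemma 5.** *Define $A$ by $A^{-n}=(\varepsilon\theta)^{n-1}\eta^{n-2}$. There are a mode $k$ and a set $S\subseteq[d_k]$ with $P_k(S)\le A$ and $\Pi(x_k\in S)\ge1/(2n)$.*

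*Proof.* Let $\pi_k=\mathbb E[\pi\mid x_1,\dots,x_k]$, so that $\pi_1=a_1$ and $\pi_n=\pi$. For $k\ge2$ put $q_k=\pi_k/\pi_{k-1}$, with $0/0=0$. The average of $q_k$ over $x_k$ is at most $1$, and $b_k$ does not depend on $x_k$. Hence
$$\Pi(\pi<\varepsilon b_kq_k)\le\varepsilon\,\mathbb E[b_kq_k]\le\varepsilon .$$
Combine this with Lemma 4. With $\Pi$-probability at least $1-5(n-1)\varepsilon\ge1/2$, we have $\pi>0$ and
$$q_k\le\frac{\pi}{\varepsilon b_k}\le\frac{\pi a_k}{\varepsilon\theta}\qquad(k=2,\dots,n).$$
The product $q_2\cdots q_n$ equals $\pi/a_1$. On this event, therefore,
$$a_1\cdots a_n\ge(\varepsilon\theta)^{n-1}\pi^{2-n}\ge A^{-n},$$
and some $a_k$ is at least $1/A$. So for some $k$ the set $S=\{a_k\ge1/A\}$ has $\Pi$-measure at least $1/(2n)$. Since $\mathbb Ea_k=1$, Markov's inequality gives $P_k(S)\le A$. ∎

**Lemma 6.** *If $S\subseteq[d_k]$ and $P_k(S)=\gamma>0$, then*
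$$\mathbb E[\mathcal N^2\mathbf 1_{x_k\in S}]\le2\varepsilon\eta+4\rho\sqrt{\gamma V}+2\rho^2 .$$

*Proof.* Let $m=\lceil\sqrt{\gamma V}/\rho\rceil$. Go through $S$ in increasing order, and start a new group whenever the next index would raise the mass of the current nonempty group above $\gamma/m$. Every group is a singleton or has mass at most $\gamma/m$. Two consecutive groups have total mass above $\gamma/m$, so there are fewer than $2m$ groups.

For $x_k\in S$, let $\mathcal F(x)$ be the minimum of $\mathcal N(i,x_{-k})^2$ over the indices $i$ in the group of $x_k$. Set $\mathcal F=0$ elsewhere. Then $0\le\mathcal F\le\mathcal N^2\le1$, and $\mathcal F_{(k)}$ has rank at most $2m$. Thus $\|\mathcal F\|_{*,k}\le\sqrt{2m\,\mathbb E\mathcal F}$, and (11) gives
$$\mathbb E\mathcal F\le\varepsilon\eta+\rho\sqrt{2m\,\mathbb E\mathcal F}\le\varepsilon\eta+m\rho^2+\tfrac12\mathbb E\mathcal F .$$

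On a singleton group, $\mathcal F=\mathcal N^2$. On any other group, $\mathcal N^2-\mathcal F$ is at most twice the variation of the fiber of $\mathcal N$ over the interval spanned by that group. These intervals are disjoint, so
$$\mathbb E[\mathcal N^2\mathbf 1_{x_k\in S}]\le\mathbb E\mathcal F+\frac{2\gamma V}m\le2\varepsilon\eta+2m\rho^2+\frac{2\gamma V}m .$$
The choice of $m$ finishes the proof. ∎

**Proposition 7.** *Under (10), $\eta\lesssim\Phi(R,V,\rho)$.*

*Proof.* Clearly $\eta\le1$. Under $P$ the variables $a_1$ and $b_1$ are independent with mean $1$. Lemma 4 and Markov's inequality give
$$\tfrac12\le\Pi(a_1b_1>\theta)\le\frac{P(a_1b_1>\theta)}\eta\le\frac1{\eta\theta}.$$
Hence $\eta\lesssim R^2\rho^2$.

Now apply Lemma 6 to the set from Lemma 5. Since $2\varepsilon=1/(5n)$,
$$\frac{3\eta}{10n}\le4\rho\sqrt{V\min\{A,1\}}+2\rho^2 .$$
If the last term dominates, then $\eta\lesssim\rho^2\le\Phi(R,V,\rho)$. Otherwise $\eta\lesssim\rho\sqrt V$, and also
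$$\eta^{2n}\lesssim\rho^{2n}V^nA^n\lesssim\rho^{2n}V^n(R\rho)^{2n-2}\eta^{2-n}.$$
This says that $\eta^{3n-2}\lesssim R^{2n-2}\rho^{4n-2}V^n$, which is the remaining bound. ∎

*Proof of Theorem 2.* The reduction to Proposition 7 is the usual one for nuclear norm penalties [16]. Put $\mathcal D=\widehat{\mathcal T}-\mathcal T$ and $\|\cdot\|_\#=\sum_k\|\cdot\|_{*,k}$. We may assume that $\mathcal D\neq0$.

Mirsky's inequality [18] states that $\|M+M'\|_*\ge\sum_i|s_i(M)-s_i(M')|$, where $s_i$ are the singular values in decreasing order. If $M$ has rank at most $r$, it gives
$$\|M+M'\|_*\ge\|M\|_*+\|M'\|_*-2\sum_{i\le r}s_i(M')\ge\|M\|_*+\|M'\|_*-2\sqrt r\,\|M'\|_F .$$
Summing over the modes yields $\|\mathcal T\|_\#-\|\widehat{\mathcal T}\|_\#\le2n\sqrt r\,\|\mathcal D\|-\|\mathcal D\|_\#$. Since $\mathcal T$ is feasible for (7),
$$\|\mathcal D\|_\Omega^2\le2\langle\mathcal Z_\Omega/\mathcal W,\mathcal D\rangle+4\zeta\big(\|\mathcal T\|_\#-\|\widehat{\mathcal T}\|_\#\big).$$
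The inner product is at most $\zeta\|\mathcal D\|_\#$, so
$$\|\mathcal D\|_\Omega^2+2\zeta\|\mathcal D\|_\#\le8n\zeta\sqrt r\,\|\mathcal D\| .$$
If $\|\mathcal D\|_\Omega^2>\varepsilon\|\mathcal D\|^2$, this gives $\|\mathcal D\|\le80n^2\zeta\sqrt r$. Otherwise $\mathcal N=\mathcal D/2$ satisfies (10) with $R=16n^2r$, and Proposition 7 gives $\|\mathcal D\|^2\lesssim\Phi(R,V,\rho)\lesssim\Phi(r,V,\rho)$. ∎

### C. Proof of Theorem 3

*Part (a).* Put $s_0=\sqrt\Gamma/\rho$, so that $1\le s_0\le\min\{r,1/\rho\}$. Let $s$ be the largest power of four not exceeding $\max\{1,s_0/4\}$. Then $4s\le r$ and $s_0/16\le s\le s_0$. Take $g=1$ and the power of two $\tau\in(\Gamma^{1/n}/64,\Gamma^{1/n}/32]$. With first factors of side $8s$ and second factors of side $2s$, set
$$\mathcal T=\mathsf D(\mathcal H_{4s}\otimes\mathbf 1),\qquad\mathcal T'=\mathsf D(\mathbf 1\otimes\mathcal H_s),\qquad\mathcal E_0=\mathcal H_{4s}\otimes\mathcal H_s .$$
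We have $\tau\ge\rho/64$ and $\tau^{n/2}\|\mathcal E_0\|_{\mathrm{op},k}=\tau^{n/2}/(2s)\le\rho/4$. So Lemma 2 gives a $\rho$-balanced $\Omega$, on which $\mathcal T=\mathcal T'$. Since $\mathcal T=\mathsf D(\mathcal H_{4s})$, formula (9) gives
$$\mathrm{TV}_k(\mathcal T)\le16s\tau^{n-1}\le s_0\sqrt\Gamma=\Gamma/\rho\le V .$$
Thus $\mathcal T\in K(r,V)$. Also $\|\mathcal T\|^2=\|\mathcal T'\|^2=\tau^n\gtrsim\Gamma$.

Because the fibers in Lemma 1 sum to zero, $\mathcal T_{(k)}$ and $\mathcal T'_{(k)}$ have orthogonal column spaces and orthogonal row spaces. The nonzero singular values of $\mathcal T$ equal $\tau^{n/2}/(2\sqrt s)$, and the $s$ nonzero singular values of $\mathcal T'$ are twice as large.

The estimate (3) is the truncated HOSVD of $2\mathcal T_\Omega=\mathcal T+\mathcal T'$. If some $r_k\le s$, then the columns of $U_k$ lie in the column space of $\mathcal T'_{(k)}$, and so $\langle\widehat{\mathcal T}_{\rm H},\mathcal T\rangle=0$. If all $r_k>s$, then all the projections fix $\mathcal T'$, and so $\langle\widehat{\mathcal T}_{\rm H}-\mathcal T,\mathcal T'\rangle=\|\mathcal T'\|^2$. In both cases $\|\widehat{\mathcal T}_{\rm H}-\mathcal T\|^2\ge\tau^n$.

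The tensor $\mathcal T'$ is feasible for (6), has entries in $[-1,1]$, and satisfies $\|\mathcal T'\|_{*,k}=\sqrt s\,\tau^{n/2}$ in every mode. Any solution $\mathcal X$ therefore has $\|\mathcal X\|_{*,k}\le\sqrt s\,\tau^{n/2}$ for some $k$. It follows that
$$\langle\mathcal X,\mathcal T\rangle\le\|\mathcal X\|_{*,k}\|\mathcal T\|_{\mathrm{op},k}\le\tau^n/2 .$$
Hence $\langle\mathcal T-\mathcal X,\mathcal T\rangle\ge\tau^n/2$, and $\|\mathcal X-\mathcal T\|^2\ge\tau^n/4$.

*Part (b).* Apply Lemma 3 with $\eta=\Psi$. The middle term of $\Psi$ ensures that $g\le g_0\le r$. Let $\mathcal Q$ be the tensor of side $4$ with a $1$ at $(2,\dots,2)$ and zeros elsewhere. With first factors of side $4s^2$, set
$$\mathcal T=\mathsf D(\mathbf 1\otimes\mathcal Q),\qquad\mathcal E_0=(\mathcal H_s\otimes\mathcal H_s)\otimes(2\mathcal Q-\mathbf 1).$$
Then $\mathcal T$ has rank $g$ in each mode, and $\mathrm{TV}_k(\mathcal T)\le32s^2g\tau^{n-1}\le V$. Since $\|\mathcal E_0\|_{\mathrm{op},k}\le1/s$, Lemma 2 gives a $\rho$-balanced $\Omega$.

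Each diagonal block is divided into cells, one for each entry of $\mathcal H_s\otimes\mathcal H_s$. In each cell, $\mathcal T$ is the indicator of an interior cube. Half of the cells have sign $-1$. In such a cell the cube is unobserved, while the rest of the cell is observed and equals $0$.

Every term of $\|\mathcal X\|_{TV}$ that involves this cube involves only entries of its cell. For feasible $\mathcal X$, these terms all vanish exactly when $\mathcal X=0$ on the cube. So every solution of (4) is zero on all such cubes, where $\mathcal T=1$. Its squared error is at least $\frac124^{-n}g\tau^n\gtrsim\Psi$. ∎

### D. Discussion

The rank factor in (5) is needed even for optimal expanders. For $n=2$, the pattern $\{\mathcal H_s\otimes\mathcal H_s=1\}$ is a bipartite graph of degree $2s^2$ with second singular value $2s$, so it is Ramanujan. The rank-$s$ sign matrices $\mathcal H_s\otimes\mathbf 1$ and $\mathbf 1\otimes\mathcal H_s$ agree on its edges and are opposite everywhere else.

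The image experiments in [1] suggest that adding a nuclear norm term to TV minimization need not help. Theorems 2 and 3 show that at intermediate ranks the combination (7) does improve the worst case by a power of $\rho$. This does not contradict those experiments, which use random masks and natural images.

Our lower bounds concern the worst pattern of a given discrepancy, and a particular pattern may allow a much smaller error. We do not claim that the noise term in Theorem 2 or the rates $\Gamma$ and $\Psi$ are sharp in general. Theorem 3(b) concerns exact minimizers of (4), and does not cover iterations that are stopped early.
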